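Claude

*Autonomous unpublished manuscript*

*Article*

# A Sharp Smoothness Gap for Sixth Order, Jarratt-Like Iterations on the Real Line

**Abstract:** Sixth order Jarratt-like methods are known to converge under conditions on the first derivative alone. We ask how smooth a function must be if they also keep their order. Let $H$ be a real $C^1$ function of one variable whose derivative is center-Lipschitz at a simple root. Let $h\ge1$ be the pointwise Hölder exponent of $H'$ there, with different Taylor polynomials allowed on the two sides. We prove that the order of convergence is at most $1+2h$ whenever $\log_36<h<3$, with equality if in addition $h\le2$. Order six is therefore impossible for $\log_36<h<5/2$. Neither end of this gap can be moved outward. In particular, for each method and a dense set of exponents in $(1,\log_36)$, we construct functions with Lipschitz derivative whose root is reached in one step from every nearby starting point. The upper bound comes from a conserved energy, and the examples come from the tent map.

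**Keywords:** Jarratt-like methods; order of convergence; converse theorem; pointwise Hölder exponent; tent map

**MSC:** 65H05; 41A27; 39B22; 37E05

## 1. Introduction

Let $\delta$ be a simple root of the equation

$$H(x)=0,\tag{1}$$

where $H$ is real valued and continuously differentiable on an open interval. We assume throughout that the center-Lipschitz condition

$$|H'(x)-H'(\delta)|\le L_0|x-\delta|\tag{2}$$

holds near $\delta$.

Jarratt [1] raised the order of Newton's method from two to four with one extra value of the derivative. Alzahrani et al. [2] proposed a class of three-step methods of this type with order six. On the real line, we consider

$$\begin{cases}y_n=x_n-\dfrac23\dfrac{H(x_n)}{H'(x_n)},\qquad t_n=\dfrac{H'(y_n)}{H'(x_n)},\\[2mm] z_n=x_n-W(t_n)\dfrac{H(x_n)}{H'(x_n)},\\[2mm] x_{n+1}=z_n-V(t_n)\dfrac{H(z_n)}{H'(x_n)}=:\Phi(x_n),\end{cases}\tag{3}$$

where $W$ and $V$ are real analytic near $1$ and

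$$W(1)=V(1)=1,\quad W'(1)=-\tfrac34,\quad W''(1)=\tfrac94,\quad V'(1)=-\tfrac32.\tag{4}$$

The three members studied by Sharma, Kumar and Argyros [3] have $V(t)=\frac6{1+t}-2$ and the following weights.

**Method-I:** $W(t)=\frac{12}{(1+t)^2}-\frac9{1+t}+\frac52$.

**Method-II:** $W(t)=\frac9{1+t}+\frac32(1+t)-\frac{13}2$.

**Method-III:** $W(t)=\frac{3t+1}{6t-2}$.

The order was established in [2] using derivatives that do not occur in (3). Motivated by the function $Q(x)=x^3\ln x^2+x^5-x^4$, whose third derivative is unbounded, the authors of [3] proved local convergence in Banach spaces without those derivatives. They did not recover the order. This leads to our question: *if (3) has order six at the root of one given function, how smooth must that function be at the root?*

The *order* of (3) at $\delta$ is

$$p=\sup\{\nu:\ \Phi(x)-\delta=O(|x-\delta|^\nu)\text{ as }x\to\delta\}.$$

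The *exponent* $h$ of $H'$ at $\delta$ is the supremum of the numbers $\beta$ for which there are polynomials $P_+$ and $P_-$ with

$$H'(x)=P_\pm(x)+O(|x-\delta|^\beta)\quad\text{as }x\to\delta^\pm.$$

This is the usual pointwise Hölder exponent [4], except that we allow two polynomials, so that joining two smooth functions at the root does not count as roughness. By (2), $h\ge1$.

We show that, for every method (3)–(4), the finite exponents compatible with $p\ge6$ form a set whose closure is exactly

$$[1,\ \log_36]\ \cup\ [5/2,\ \infty),\qquad \log_36=1.6309\ldots$$

Thus order six occurs for certain very rough functions, but for no function of intermediate smoothness.

Earlier results on smoothness and order mostly go in the other direction. For example, Jiao and Gao [5] derive the order of interpolatory methods from Hölder conditions. Optimality theorems, such as Colbrook's proof of the Kung–Traub conjecture [6], bound the order that a method guarantees over a whole class, and do not exclude faster convergence for an individual function. The closest inverse results we know are those of Berger and Hill [7], who study which maps are Newton maps. There $H$ is recovered from the iteration map by a linear differential equation. For (3) the corresponding equation has a state-dependent delay and two branches, and we know of no earlier converse theorem.

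We borrow two general ideas. One is to prove regularity by rescaling and classifying the limits, as in Simon [8], with scales chosen in the manner of Pólya peaks. The other is that difference equations with continuous argument can have ever more oscillatory solutions, as described by Sharkovsky, Maistrenko and Romanenko [9].

Section 2 bounds the order above the threshold $\log_36$, and Section 3 shows that the threshold is sharp. Section 4 contains examples, one of which shows that the gap is special to dimension one. Section 5 concludes.

## 2. Local Order Analysis

The method is unchanged by translating $x$ or multiplying $H$ by a nonzero constant, so we take $\delta=0$ and $H'(0)=1$. Replacing $H(x)$ by $-H(-x)$ interchanges the two sides of the root. Set

$$q=H'-1,\qquad \bar f(x)=\int_0^1f(sx)\,ds,\qquad L=\ln3.$$

Then $H(x)=x(1+\bar q(x))$. We write $y,t,z$ for the quantities in (3) computed from $x$.

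### 2.1. Factorization of the Error

Directly from (3), we have $z=xZ(x)$ and $\Phi(x)=xZ(x)E(x)$, where

$$Z(x)=1-W(t)\frac{1+\bar q(x)}{1+q(x)},\qquad E(x)=1-V(t)\frac{1+\bar q(z)}{1+q(x)}.\tag{5}$$

Moreover,

$$y=\frac x3+\frac{2x}3\,\frac{q(x)-\bar q(x)}{1+q(x)}=\frac x3+O(x^2).\tag{6}$$

For a function $f$ defined for small $x>0$, put

$$Jf(x)=f(x)+3f(y)-4\bar f(x),\qquad Kf(x)=3f(y)-f(x).\tag{7}$$

**Lemma 1.** *Suppose that (2) holds and that $q(x)=c_1x+c_2x^2+f(x)$ for small $x>0$, where $f=O(x^\beta)$ and $1\le\beta<3$. Then, as $x\to0^+$,*

$$Z=\tfrac14Jf+O(x^{\beta+1}+x^3),\qquad E=\sigma x^2+\tfrac12Kf+O(x^{\beta+1}+x^3),$$

*where $\sigma=\left(\frac32-\frac29V''(1)\right)c_1^2-\frac13c_2$.*

**Proof.** Write $\equiv$ for equality up to $O(x^{\beta+1}+x^3)$, and put $d=f(y)-f(x)$. By (6), $y\equiv x/3+c_1x^2/3$. Hence

$$t-1\equiv-\tfrac23c_1x+\left(c_1^2-\tfrac89c_2\right)x^2+d.$$

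Using (4), we obtain

$$W(t)\equiv1+\tfrac12c_1x+\left(\tfrac23c_2-\tfrac14c_1^2\right)x^2-\tfrac34d,\qquad V(t)\equiv1+c_1x+(c_2-\sigma)x^2-\tfrac32d.$$

Since $\bar q=\frac12c_1x+\frac13c_2x^2+\bar f$, it follows that $(1+q)Z\equiv f+\frac34d-\bar f=\frac14Jf$. In particular $z=xZ\equiv0$, so $\bar q(z)\equiv0$ by (2), whatever the sign of $z$. Therefore $(1+q)E\equiv\sigma x^2+f+\frac32d=\sigma x^2+\frac12Kf$. Division by $1+q=1+O(x)$ finishes the proof. □

A high order forces one of the two factors to be small at each point, but which factor is small may change from point to point. The main task is to control this switching.

### 2.2. The Limit Equation

In logarithmic coordinates, the condition that one of the two factors vanishes will become Equation (8) below. It has an energy that is conserved however the switching takes place.

**Lemma 2.** *Let $g:\mathbb R\to\mathbb R$ be locally Lipschitz and let $a\in C^1(\mathbb R)$. Suppose that*

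$$a'=2(a-g),\qquad |g(T+L)-a(T)|=|g(T)-a(T)|\quad\text{for all }T.\tag{8}$$

*Suppose also that $g(T)$ and $\operatorname{ess\,sup}_{[T,\infty)}|g'|$ tend to $0$ as $T\to\infty$. Then $g(T)=ce^{-T}$ for a constant $c$.*

**Proof.** Put $\Delta(T)=g(T+L)-g(T)$ and $U=\{\Delta\ne0\}$. On the open set $U$, (8) gives $\Delta=2(a-g)=a'$. Differentiating, we get $\Delta'=2\Delta-2g'$, that is,

$$g'(T+L)+g'(T)=2\Delta(T)\quad\text{a.e. on }U.\tag{9}$$

Outside $U$ we have $\Delta'=0$ a.e., because $\Delta$ is locally Lipschitz and vanishes there. Consequently, the locally Lipschitz function

$$\mathcal E(T)=\int_T^{T+L}g'(s)^2\,ds-\Delta(T)^2$$

satisfies $\mathcal E'(T)=\Delta'(T)\big(g'(T+L)+g'(T)-2\Delta(T)\big)=0$ a.e. Since $\mathcal E(T)\to0$ as $T\to\infty$,

$$\int_T^{T+L}g'(s)^2\,ds=\Delta(T)^2=\Big(\int_T^{T+L}g'(s)\,ds\Big)^2\quad\text{for all }T.\tag{10}$$

Suppose first that $\Delta(T_0)=0$ for some $T_0$. Then $g'=0$ a.e. on $[T_0,T_0+L]$. If $|T-T_0|<1$, then $g'$ vanishes a.e. on $[T,T+L]$ outside an interval of length $|T-T_0|$. The Cauchy–Schwarz inequality and (10) give $\Delta(T)^2\le|T-T_0|\,\Delta(T)^2$, so $\Delta(T)=0$. Repeating this argument gives $\Delta=0$ on $\mathbb R$. Hence $g'=0$ a.e., and $g=0$.

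Otherwise, (9) holds a.e. on $\mathbb R$. Since $e^{-L}=1/3$, it shows that

$$e^{-T}\Delta(T)-\frac32\int_T^{T+L}e^{-s}g'(s)\,ds$$

has zero derivative a.e. This expression tends to $0$ as $T\to\infty$, so

$$\Delta(T)=\int_0^L\tfrac32e^{-s}g'(T+s)\,ds.$$

Now $\int_0^L(\frac32e^{-s})^2ds=1$, so (10) says that equality holds in the Cauchy–Schwarz inequality for the last integral. Hence $e^sg'(s)$ is a.e. constant on every interval of length $L$, and therefore on $\mathbb R$. Since $g$ tends to $0$, the result follows. □

The threshold enters in the next lemma. For $\beta<\gamma$, put $\phi(s)=\max\{s^\beta,s^\gamma\}$. We write $\operatorname{osc}$ for supremum minus infimum.

**Lemma 3.** *Let $\log_36<\beta<\gamma$. Let $f_n$ and $Y_n$ be continuous on $(0,R_n]$, where $R_n\to\infty$, with $|f_n|\le C\phi$ and $0<Y_n(s)\le s$. Define $J_n$ and $K_n$ by (7), with $Y_n$ in place of $y$. Suppose that*

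$$Y_n(s)\to s/3,\qquad \min\{|J_nf_n(s)|,|K_nf_n(s)|\}\to0$$

*locally uniformly on $(0,\infty)$. Then a subsequence of $f_n$ converges locally uniformly to $cs^2$ for some constant $c$.*

**Proof.** Set

$$g_n(T)=e^Tf_n(e^{-T}),\quad a_n(T)=2e^T\bar f_n(e^{-T}),\quad \tau_n(T)=-\ln Y_n(e^{-T}),\quad \psi(T)=e^T\phi(e^{-T}).$$

Then $a_n'=2(a_n-g_n)$, and $|g_n|,|a_n|,|a_n'|\le C_1\psi$. The function $\psi$ is decreasing, and $\psi(T+L)\le3^{1-\beta}\psi(T)$. Locally uniformly, we have $\tau_n(T)\to T+L$ and

$$e^TJ_nf_n(e^{-T})=(g_n\circ\tau_n-a_n)+(g_n-a_n)+o(1),$$

$$e^TK_nf_n(e^{-T})=(g_n\circ\tau_n-a_n)-(g_n-a_n)+o(1).$$

Since $\min\{|A+B|,|A-B|\}=\big||A|-|B|\big|$ for real numbers,

$$|g_n\circ\tau_n-a_n|-|g_n-a_n|\to0\quad\text{locally uniformly}.\tag{11}$$

A continuous real function $X$ on a compact interval satisfies $\operatorname{osc}X\le2\operatorname{osc}|X|$. Indeed, the two oscillations agree if $X$ has no zero, and otherwise $\operatorname{osc}|X|=\max|X|$. Applying this to $g_n-a_n$ and using (11), we get on each compact interval

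$$\operatorname{osc}g_n\le2\operatorname{osc}(g_n\circ\tau_n)+3\operatorname{osc}a_n+o(1).\tag{12}$$

For $T\le T'$, define

$$\Omega(T,T')=\inf_{\varepsilon>0}\ \limsup_{n\to\infty}\ \operatorname{osc}\big(g_n;[T-\varepsilon,T'+\varepsilon]\big).$$

Then $\Omega(T,T')\le2C_1\psi(T)$, and (12) gives

$$\Omega(T,T')\le2\,\Omega(T+L,T'+L)+3C_1\psi(T)(T'-T).$$

The hypothesis on $\beta$ means precisely that $2\cdot3^{1-\beta}<1$. Iterating and summing a geometric series, we obtain

$$\Omega(T,T')\le C_2\psi(T)(T'-T).\tag{13}$$

The case $T'=T$ shows that the $g_n$ are equicontinuous at each point. By the Arzelà–Ascoli theorem, a subsequence of $(g_n,a_n)$ converges locally uniformly to a pair $(g,a)$, which satisfies (8). By (13), $g$ is locally Lipschitz with $|g'|\le C_2\psi$ a.e. Also $|g|\le C_1\psi$. Lemma 2 now gives $g=ce^{-T}$, which is the assertion. □

### 2.3. The Order above the Threshold

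**Theorem 1.** *Let $H$ be a real $C^1$ function with a simple root $\delta$ at which (2) holds. For every method (3)–(4),*

$$p\ge\min\{1+2h,\ 3+h,\ 6\}.\tag{14}$$

*If $\log_36<h<3$, then*

$$p\le1+2h.\tag{15}$$

*In particular, $p=1+2h$ whenever $\log_36<h\le2$.*

**Proof.** Lemma 1 applies on both sides of the root with $\beta=1$, and with any $\beta$ such that $1<\beta<\min\{h,3\}$. It gives $Z=O(|x|^\beta)$ and $E=O(|x|^{\min\{\beta,2\}})$, which proves (14).

Now let $\log_36<h<3$, and suppose that $p>1+2h$. Choose $\beta$ and $\gamma$ so close to $h$ that

$$\log_36<\beta<h<\gamma<\min\{3,\beta+1\},\qquad 1+2\gamma<p,$$

and that $2\notin[\beta,\gamma]$ unless $h=2$. We show that $q$ equals a polynomial up to $O(x^\gamma)$ as $x\to0^+$. The same argument applies on the other side and gives the contradiction $h\ge\gamma$.

Write $q=c_1x+c_2x^2+f$ on a small interval $(0,r]$, with $f=o(x^\beta)$. If $h\le2$, then $\beta<2$ and $c_2$ is arbitrary, and we choose it so that $\sigma=0$. We claim that in all cases

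$$\min\{|Jf(x)|,|Kf(x)|\}=O(x^\gamma).\tag{16}$$

We have $ZE=O(x^{2\gamma})$, so (16) follows from Lemma 1 when $\sigma=0$. If $\sigma\ne0$, then $\beta>2$ and $E\sim\sigma x^2$. Hence $Z=O(x^{2\gamma-2})=O(x^\gamma)$, and (16) holds again.

*Choice of scales.* Let $N\ge0$ be continuous on $(0,r]$, with $N=o(x^\beta)$, and suppose that $N$ is not $O(x^\gamma)$. Let $r_n$ maximize $N(x)/(x^\gamma+x^\beta/n)$ on $(0,r]$. The maxima exist and tend to infinity. Since $N$ is bounded, it follows that

$$r_n\to0,\qquad N(r_n)/r_n^\gamma\to\infty,\qquad N(r_ns)\le\phi(s)N(r_n)\quad(0<s\le r/r_n).\tag{17}$$

Put $f_n(s)=f(r_ns)/N(r_n)$ and $Y_n(s)=y(r_ns)/r_n$. By (6), (16) and (17),

$$Y_n(s)=s/3+O(r_ns^2),\qquad \min\{|J_nf_n|,|K_nf_n|\}\to0\ \text{ locally uniformly}.\tag{18}$$

*Case $h\ne2$.* If $f$ is not $O(x^\gamma)$, take $N=|f|$. Then $|f_n|\le\phi$ and $|f_n(1)|=1$. Lemma 3 gives $s^2\le\phi(s)$ for all $s>0$. This requires $\beta\le2\le\gamma$, which was excluded. Hence $f=O(x^\gamma)$.

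*Case $h=2$.* Take

$$N(x)=x^2\operatorname{osc}\big(f(s)/s^2;\ s\in[x/3,x]\big).$$

If $N=O(x^\gamma)$, summation over the intervals $[3^{-j-1}x,3^{-j}x]$ gives $f(x)=cx^2+O(x^\gamma)$, as required.

Suppose instead that $N$ is not $O(x^\gamma)$. By (17), the oscillation of $f_n(s)/s^2$ on $[\rho/3,\rho]$ is at most $\phi(\rho)/\rho^2$, and it equals $1$ when $\rho=1$. Put $k_n=f_n(1)$ and $\tilde f_n(s)=f_n(s)-k_ns^2$. Since $\beta<2<\gamma$, summing these oscillations between $1$ and $s$ gives $|\tilde f_n|\le C\phi$.

If $k_n$ has a bounded subsequence, then Lemma 3 applies to $f_n$ along it, because $s^2\le\phi(s)$. Otherwise $|k_n|\to\infty$, and

$$|K_nf_n|=\big|K_n\tilde f_n+k_n(3Y_n^2-s^2)\big|\to\infty$$

locally uniformly. So $J_nf_n\to0$ by (18). Furthermore, on compact sets,

$$J_n(k_ns^2)=k_n(3Y_n^2-s^2/3)=O(|k_n|r_n)=O\big(r_n^{\beta+1}/N(r_n)\big)\to0.$$

Thus $J_n\tilde f_n\to0$, and Lemma 3 applies to $\tilde f_n$.

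In either situation, the oscillation of $f_n(s)/s^2$ on $[1/3,1]$ tends to $0$ along a subsequence. This is impossible, since it equals $1$. □

## 3. One-Step Convergence below the Threshold

The factor $2$ in (12) reflects the fact that folding a graph can halve its oscillation. We now construct functions for which folding takes place at every scale.

### 3.1. Auxiliary Functions and Parameters

Near the origin, define

$$\mathcal Z(A,B,b)=1-W\Big(\frac{1+B}{1+A}\Big)\frac{1+b}{1+A}.$$

Then $Z(x)=\mathcal Z(q(x),q(y),\bar q(x))$, and the linear part of $\mathcal Z$ is $\frac14A+\frac34B-b$. By the implicit function theorem, $\mathcal Z=0$ is locally equivalent to each of the equations

$$B=F_1(A,b)=\tfrac13(4b-A)+O(A^2+b^2),\qquad A=G(B,b)=4b-3B+O(B^2+b^2).$$

Likewise, $V\big(\frac{1+B}{1+A}\big)=1+A$ is locally equivalent to

$$B=F_2(A)=\tfrac13A+O(A^2).$$

The functions $F_1,F_2,G$ are analytic. Set $F(A,b)=\min\{F_1(A,b),F_2(A)\}$.

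**Lemma 4.** *Let $H$ be $C^1$ near $0$, with $H(x)=x$ for $x\le0$. Suppose that*

$$q(y)=F(q(x),\bar q(x))\tag{19}$$

*for all small $x>0$. Then $\Phi=0$ near $0$.*

**Proof.** For $x\le0$ we have $t=1$ and $z=0$. Let $x>0$ be small. Since $\mathcal Z$ increases with $B$ and $F\le F_1$, we have $z\le0$, and so $\bar q(z)=0$. By (5), $Z=0$ if the minimum in (19) is $F_1$, and $E=0$ if it is $F_2$. □

Fix $\alpha\in(1,\log_36)$ such that

$$(1+\alpha)L\ne1+3^{\alpha-1}.\tag{20}$$

By convexity, this excludes at most two values. Define

$$\kappa=3^{\alpha-1}\in(1,2),\qquad v_*=\frac{4\kappa}{1+\kappa}\in\Big(2,\frac83\Big),\qquad w_*=(1+\alpha)L,\qquad \mu=\frac{w_*}{v_*}.$$

The number $v_*$ is the nonzero fixed point of the tent map $v\mapsto\kappa\min\{v,4-v\}$. We shall need the inequality

$$\mu<L.\tag{21}$$

It is equivalent to $\ln\frac{1+\alpha}{3-\alpha}<(\alpha-1)L$. This holds because the left side is strictly convex on $[1,3)$ and the two sides agree at $\alpha=1$ and $\alpha=2$.

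On $L^\infty(0,\infty)$, define

$$S\omega(\theta)=\omega(\theta+1),\qquad M\omega(\theta)=\int_\theta^{\theta+1}\omega,\qquad \Gamma=w_*(\kappa I+S)^{-1}M,$$

where the inverse is given by its Neumann series. We also use the norm $\|\omega\|_*=\sup_{\theta\ge0}\int_\theta^{\theta+1}|\omega|$.

**Lemma 5.** *The operator $I-\Gamma$ has a linear right inverse $\mathcal R$ on $L^\infty(0,\infty)$ that is weak-star continuous and bounded for both $\|\cdot\|_\infty$ and $\|\cdot\|_*$.*

**Proof.** On the whole line, the same formula defines convolution with an integrable kernel. It multiplies $e^{i\xi\theta}$ by

$$\hat\Gamma(\xi)=w_*\frac{e^{i\xi}-1}{i\xi(\kappa+e^{i\xi})}.$$

By (20), $\hat\Gamma(0)\ne1$. For real $\xi\ne0$, the equation $\hat\Gamma(\xi)=1$ reads

$$2w_*\frac{\sin(\xi/2)}{\xi}=\kappa e^{-i\xi/2}+e^{i\xi/2}.$$

Its imaginary part forces $\sin(\xi/2)=0$, and then its real part fails.

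Wiener's theorem states that if $k\in L^1(\mathbb R)$ and $1-\hat k$ has no real zero, then $I-k*$ has an inverse $I+r*$ with $r\in L^1(\mathbb R)$ (see [10], Chapter 2). Define $\mathcal R$ by extending by zero, applying this inverse, and restricting to $(0,\infty)$. It is a right inverse because $\Gamma\omega(\theta)$ depends only on the values of $\omega$ on $[\theta,\infty)$. Convolution with an integrable kernel has the stated continuity properties. □

### 3.2. The Construction

**Theorem 2.** *Fix a method (3)–(4) and a nonempty open interval $\mathcal I\subset(1,\log_36)$. There is a real function $H$ with Lipschitz derivative and a simple root at $0$ such that $h\in\mathcal I$ and $\Phi(x)=0$ for all $x$ near $0$.*

**Proof.** Choose $\alpha\in\mathcal I$ satisfying (20), and fix $1<\kappa_1<\kappa<\kappa_2<2$. We construct three functions $x(\theta)$, $A(\theta)$, $b(\theta)$ of $\theta\ge0$. In the end, $A$ and $b$ will be the values of $q$ and $\bar q$ at $x(\theta)$, and the first sub-step will send $x(\theta)$ to $x(\theta+1)$.

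We use a large constant $R$ and small positive constants $\eta,\varepsilon,\lambda$, chosen in this order. Constants denoted by $C$ or implied by $O$ are independent of all four. Constants $C_\varepsilon$ may also depend on $\varepsilon$ and $R$. The estimates are uniform for $\omega$ in

$$\mathcal C=\{\omega\in L^\infty(0,\infty):\ \|\omega\|_\infty\le R,\ \|\omega\|_*\le\eta\}.$$

*Step 1: the mean value.* Let $m$ be the $1$-periodic function equal to $\mu+(L-\mu)/\varepsilon$ on $[0,\varepsilon)$ and to $\mu$ on $[\varepsilon,1)$. Then $\int_0^1m=L$, and $m\ge\mu$ by (21). For $\omega\in\mathcal C$, set

$$b(\theta)=\lambda\exp\int_0^\theta(m-w_*-\omega),\qquad k(\theta)=\frac{b(\theta)}{3b(\theta+1)}=\kappa e^{M\omega(\theta)}.\tag{22}$$

For small $\eta$ we have $\kappa_1\le k\le\kappa_2$, and so

$$0<b(\theta)\le C\lambda(3\kappa_1)^{-\theta},\qquad |b'|\le C_\varepsilon b.\tag{23}$$

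*Step 2: a solution on the branch $F_1$.* Consider the equation

$$u(\theta)=\frac{G\big(b(\theta+1)u(\theta+1),\,b(\theta)\big)}{b(\theta)}.\tag{24}$$

For $\|u-v_*\|_\infty\le1$, its right side is $4-Su/k+O(\lambda)$, and its derivative with respect to $u(\theta+1)$ is $-1/k+O(\lambda)$. Also $4-v_*/\kappa=v_*$. For small $\eta$ and $\lambda$, the right side therefore defines a contraction of this ball in the space of bounded continuous functions, with ratio bounded away from $1$. Its fixed point satisfies $u=v_*+O(\eta+\lambda)$.

Substituting this estimate and $k=\kappa e^{M\omega}$ into (24), we get $(\kappa I+S)(u-v_*)=v_*M\omega+O(\eta^2+\lambda)$. Hence

$$\mu u=w_*+\Gamma\omega+O(\eta^2+\lambda).\tag{25}$$

Put $A^*=bu$, so that $A^*(\theta+1)=F_1(A^*(\theta),b(\theta))$. For $\theta,\theta'\in[0,1]$, let $d_j=3^j|A^*(\theta+j)-A^*(\theta'+j)|$. By (23) and (24), $d_j\to0$ and

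$$d_j\le(1+C3^{-j})d_{j+1}+C_\varepsilon\lambda\kappa_1^{-j}|\theta-\theta'|.$$

Iteration shows that $A^*$ has Lipschitz constant at most $C_\varepsilon\lambda$ on $[0,1]$.

*Step 3: joining the two branches.* Fix a Lipschitz function $\chi:[0,1]\to[0,1]$ that vanishes on $[0,\varepsilon]\cup[1-\varepsilon,1]$ and equals $1$ on $[2\varepsilon,1-2\varepsilon]$. Define

$$A=\chi A^*\ \text{ on }[0,1),\qquad A(\theta+1)=F(A(\theta),b(\theta)),\qquad v=A/b.\tag{26}$$

We claim that $0\le v\le2+\kappa_2$. This holds on $[0,1)$, since $2<v_*<8/3$. If it holds at $\theta$, then for small $\lambda$

$$F_1(A,b)=\tfrac b3\big(4-v+O(\lambda)\big)>0,\qquad F_2(A)=\tfrac b3\,v\,\big(1+O(\lambda)\big)\ge0.\tag{27}$$

Consequently,

$$0\le v(\theta+1)=k(\theta)\min\{v(\theta),4-v(\theta)\}+O(\lambda)\le2\kappa_2+O(\lambda)\le2+\kappa_2.$$

This proves the claim, and it is here that we need $\kappa<2$.

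By (27), $F(0,b)=0$. Also $F(A^*,b)=F_1(A^*,b)$, because $u$ is close to $v_*>2$. Induction gives

$$v(\theta)=0\ \text{ if }\operatorname{dist}(\theta,\mathbb Z)\le\varepsilon,\qquad v(\theta)=u(\theta)\ \text{ if }\operatorname{dist}(\theta,\mathbb Z)\ge2\varepsilon.\tag{28}$$

In particular, $A$ is continuous at the integers, and $mv=\mu v$ everywhere.

Let $\Lambda_j$ be $3^j$ times the Lipschitz constant of $A$ on $[j,j+1]$. Step 2 gives $\Lambda_0\le C_\varepsilon\lambda$. Taking a minimum preserves a common Lipschitz bound, so (23) and (26) give

$$\Lambda_{j+1}\le(1+C3^{-j})\Lambda_j+C_\varepsilon\lambda\kappa_1^{-j}.$$

Therefore

$$|A'(\theta)|\le C_\varepsilon\lambda3^{-\theta}\quad\text{a.e.}\tag{29}$$

*Step 4: the variable $x$.* Set

$$\Psi(\theta)=\sum_{j\ge0}\ln\Big(3-2\,\frac{1+b(\theta+j)}{1+A(\theta+j)}\Big),\qquad x(\theta)=\exp\Big(-\int_0^\theta m-\Psi(\theta)\Big).$$

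By (23), (29) and $0\le A\le4b$, the function $\Psi$ is Lipschitz, with $|\Psi|\le C\lambda$ and $|\Psi'|\le C_\varepsilon\lambda$. Thus $x(\theta)$ is comparable to $3^{-\theta}$. For small $\lambda$,

$$-\frac{x'}{x}=m+\Psi'\ge\frac\mu2,\qquad x(\theta+1)=x(\theta)\Big(1-\frac23\,\frac{1+b(\theta)}{1+A(\theta)}\Big).\tag{30}$$

For $b$ to be the mean of $A$ with respect to $x$, we need $(xb)'=Ax'$. By (22), (30) and $mv=\mu v$, this is equivalent to

$$w_*+\omega=\mu v+(v-1)\Psi'.\tag{31}$$

*Step 5: solution of (31).* Put

$$\mathcal N(\omega)=\mu v+(v-1)\Psi'-w_*-\Gamma\omega.$$

By (25), $\mathcal N(\omega)=\mu(v-u)+(v-1)\Psi'+O(\eta^2+\lambda)$. By (28), the bounded function $v-u$ vanishes outside a set of measure at most $4\varepsilon$ in each unit interval. Lemma 5 therefore gives

$$\|\mathcal R\mathcal N(\omega)\|_\infty\le C+C_\varepsilon\lambda,\qquad \|\mathcal R\mathcal N(\omega)\|_*\le C(\varepsilon+\eta^2)+C_\varepsilon\lambda.$$

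Take $R=C+1$, then $\eta$ small, then $\varepsilon=\eta^2$, and finally $\lambda$ small. With these choices, $\mathcal R\mathcal N$ maps $\mathcal C$ into itself. We also require $[\alpha-\eta,\alpha+\eta]\subset\mathcal I$.

The set $\mathcal C$ is convex, and it is compact and metrizable in the weak-star topology. Suppose that $\omega_n\to\omega$ in this topology. Then $b_n\to b$ locally uniformly. The Picard iterates for (24), started at $v_*$, converge uniformly in $\theta$ and $\omega$, and each depends continuously on finitely many translates of $b$. So $u_n\to u$ locally uniformly.

Local uniform convergence of $A_n$ and $v_n$ follows from (26), and that of $\Psi_n$ from the uniform convergence of its series. The derivatives $\Psi_n'$ are uniformly bounded, so they converge weak-star to $\Psi'$. Since $v_n$ is bounded and converges locally uniformly, $(v_n-1)\Psi_n'$ converges weak-star to $(v-1)\Psi'$. As $\Gamma$ and $\mathcal R$ are weak-star continuous, so is $\mathcal R\mathcal N$ on $\mathcal C$.

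By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point [11]. Hence $\omega=\mathcal R\mathcal N(\omega)$ for some $\omega\in\mathcal C$. Applying $I-\Gamma$ gives (31).

*Step 6: the function $H$.* For this $\omega$, define

$$q(x(\theta))=A(\theta),\qquad q(x)=0\ \text{ for }x\le0,\qquad H(x)=x+\int_0^xq.$$

The function $q$ is continuous at $0$, and it is Lipschitz by (29) and (30). Since $(xb)'=Ax'$ and $xb\to0$, we have $\bar q(x(\theta))=b(\theta)$. By (30), the first sub-step sends $x(\theta)$ to $x(\theta+1)$. So (26) is exactly (19), and Lemma 4 gives $\Phi=0$ near $0$.

It remains to locate $h$. We have $|\int_0^\theta\omega|\le\eta(\theta+1)$ and $L>1$. By (22), there are positive constants $C_3,C_4$ such that, for small $x>0$,

$$C_3x^{\alpha+\eta}\le\bar q(x)\le C_4x^{\alpha-\eta},\qquad 0\le q(x)\le4\bar q(x).$$

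Thus $h\ge\alpha-\eta>1$. Suppose that $h>\alpha+\eta$. Since $q=o(x)$, the polynomial approximating $q$ has no constant or linear term. As $\alpha+\eta<2$, we would get $q=o(x^{\alpha+\eta})$, contradicting the lower bound for $\bar q$. Hence $|h-\alpha|\le\eta$, and $h\in\mathcal I$. □

**Corollary 1.** *Fix a method (3)–(4). Consider all real $C^1$ functions with a simple root at which (2) holds and $p\ge6$. The closure of the set of their finite exponents $h$ is $[1,\log_36]\cup[5/2,\infty)$.*

**Proof.** Theorem 1 excludes $(\log_36,5/2)$, and Theorem 2 supplies a dense subset of $[1,\log_36]$. For noninteger $h\ge5/2$, take $H(x)=x+|x|^{1+h}$. Its derivative has exponent $h$, and (5) gives $Z,E=O(|x|^h)$. Hence $p\ge1+2h\ge6$. □

**Remark 1.**

(a) Suppose that $H\in C^2$ and that $H''$ is Hölder continuous with exponent greater than $\log_32$. By Theorem 1, any order $p>5$ forces $h>2$. So $H$ has a cubic Taylor expansion on each side of the root.

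(b) The examples of Theorem 2 depend on the third sub-step. If $J_nf_n\to0$ in Lemma 3, then $g_n=2a_n-g_n\circ\tau_n+o(1)$. The factor $2$ in (12) can then be replaced by $1$, and every $\beta>1$ is allowed. The proof of Theorem 1, with $Jf=O(x^\gamma)$ in place of (16), shows that the two-step map $x\mapsto z$ has order exactly $1+h$ for all $1<h<3$.

## 4. Examples

**Example 1.** The function $Q$ of the introduction has $Q'(0)=0$, so we make the root simple by taking $H(x)=x+Q(x)$. Then $q(x)=3x^2\ln x^2+O(x^2)$ and $h=2$. By Theorem 1, Methods I, II and III have order exactly five. Lemma 1 confirms this directly: it gives $Z\sim(\frac23-\frac12\ln3)x^2$ and $E\sim-2x^2\ln|x|$, so that

$$\Phi(x)\sim\Big(\frac43-\ln3\Big)x^5\ln\frac1{|x|}.$$

**Example 2.** Let $2<h<3$. For $H(x)=x+|x|^{1+h}$, Equation (5) and Theorem 1 give $p=1+2h$. For $H(x)=x+x^2+|x|^{1+h}$ and Methods I–III, Lemma 1 gives, as $x\to0^+$,

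$$E\sim\tfrac{14}3x^2,\qquad Z\sim\tfrac14\big((1+h)(1+3^{1-h})-4\big)x^h.$$

The last coefficient is positive by the convexity used for (21), so $p=3+h$. Thus both (14) and (15) are attained in this range.

**Example 3.** On $\mathbb R^2$, let $H(x_1,x_2)=(x_1,\ x_2+\zeta(x_1))^T$, where $\zeta$ is any $C^1$ function with $\zeta(0)=0$. Apply Methods I–III in the operator form of [3]. Every Jacobian is lower triangular with unit diagonal. Hence the first component of $z$ is zero, and $H(z)=z$. The matrix applied to $H(z)$ in the third sub-step is also lower triangular with unit diagonal, so it fixes $z$. The next iterate is therefore $0$, however rough $\zeta'$ may be. There is no smoothness gap in dimension two.

## 5. Conclusions

We have studied how much smoothness the order of a Jarratt-like method forces at a simple real root with center-Lipschitz derivative. For $\log_36<h\le2$, the exponent of $H'$ determines the order, and no function with $\log_36<h<5/2$ attains order six. For a dense set of exponents in $(1,\log_36)$, on the other hand, one step can be exact. The number $6=3\cdot2$ in the threshold combines two effects: the first sub-step divides the distance to the root by about three, and switching between the two factors of the error can halve an oscillation.

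We have not decided whether every exponent in $[1,\log_36]$, in particular $\log_36$ itself, is compatible with order six. Functions that fail condition (2) are also outside the present analysis.
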